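\documentclass[12pt]{report}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\X}{\mathbf{X}}
\newcommand{\XF}{\mathbf{XF}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\FinSat}{\mathrm{FinSat}}
\newcommand{\HA}{\mathbf{F}_{\omega^\omega}}
\newcommand{\Sn}{\mathfrak{S}}

\title{Which Remote Constraints Can Be Added to Constraint LTL?\\[1ex]
\Large A Classification of the Order-Definable Ones over Dense Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}
A remote constraint $R(\bar x,\XF\bar y)$ says that the current values of $\bar x$ are related by $R$ to the values of $\bar y$ at some later position. We classify the satisfiability problem for constraint LTL over $(\Q,<)$ extended with any fixed finite sets of future and past remote constraints, where the relations are definable from the order and may have any arity. The answer depends on two decidable properties of a relation, which we call being \emph{Helly} and being \emph{monadic}. On infinite models the problem is complete for one of PSPACE, $\Pi^0_1$, $\Sigma^0_1$ and $\Sigma^1_1$, and it is decidable exactly when all the relations are Helly. On finite models it is complete for one of PSPACE, $\HA$ and $\Sigma^0_1$. The classification for finite models holds over every infinite linear order.

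\tableofcontents

\chapter{Introduction}

Linear-time temporal logic (LTL) sees a state of a system as a finite list of truth values. When states carry numbers, a specification must also compare numbers seen at different moments. Two ways of doing this are well understood. Constraint LTL has \emph{local} constraints such as $x<\X y$, which compare values a fixed number of steps apart. Its satisfiability problem is PSPACE-complete over $\Q$, $\Z$ and $\N$ \cite{DD07}. The logic of repeating values has no order, but it has the \emph{remote} constraint $x\approx\XF y$, which says that the current value of $x$ is the value of $y$ at some later position. It too is decidable, even with the corresponding past constraint \cite{DDG12,DFP16}.

Bhaskar \cite{Bha22} studied how far the two can be combined. He proved decidability over dense, open domains when order and repetition apply to disjoint sets of variables. He also proved undecidability for two logics in which order meets both future and past repetition. These results concern particular constraints, and many others are just as natural. One may want to say that a later offer is better in both price and quantity, that the current value falls in an interval announced later, or that a later record is lexicographically larger. Which remote constraints can constraint LTL afford?

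We answer this for all relations $R(\bar x,\bar y)$ definable from the order. For a set $B$ of tuples, let $R[B]$ be the set of tuples $a$ such that $R(a,b)$ holds for some $b\in B$. Call $R$ \emph{Helly} if, for finite $B$, a bounded number of members of $B$ always suffices to generate $R[B]$. Call $R$ \emph{monadic} if, for finite $B$, the set $R[B]$ can always be described by the order and a bounded number of unary predicates, without quantifiers. Helly relations are monadic, and both properties are decidable. Our main result, Theorem~\ref{thm:main}, is Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{7.3cm}|c|c|}
\hline
 & Remote relations & Finite models & Infinite models\\
\hline
(a) & all are Helly & PSPACE & PSPACE\\
\hline
(b) & all are monadic, the past ones are Helly, and some future one is not & $\HA$ & $\Pi^0_1$\\
\hline
(c) & all are monadic, the future ones are Helly, and some past one is not & $\HA$ & $\Sigma^0_1$\\
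\hline
(d) & every other case & $\Sigma^0_1$ & $\Sigma^1_1$\\
\hline
\end{tabular}
\caption{Satisfiability for constraint LTL over $(\Q,<)$ with fixed finite sets of order-definable remote relations. Each entry is a completeness result.}
\label{tab}
\end{table}

The boundary is hard to guess from the syntax. Take a single future relation. The relation $x_1<y_1\vee x_2<y_2$ is in case (a), as is lexicographic comparison in any arity. The relation $x_1<y_1\wedge x_2<y_2$ is in case (d). Equality and $y_1<x<y_2$ are in case (b), while $x_1<y<x_2$ is in case (d).

The main difficulty is the lower bound for an arbitrary relation that is not monadic. Such a relation comes with no evident way of recognising a stored value, and a formula may try to satisfy a constraint with values far from the intended ones. We first use Ramsey's theorem to find a periodic configuration on which $R$ fails to be monadic. From a minimal such configuration we extract a test that lets a pointer advance along the stored values but never lets it skip ahead. This gives exact counting.

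Several individual constraints have been studied before. Demri, Figueira and Praveen \cite{DFP16} showed that repetition of pairs is undecidable and that remote disequality can be expressed locally. Carapelle, Kartzow and Lohrey \cite{CKL16} studied non-local comparisons of single values over $\Z$ and showed that allowing them leads to undecidability. The undecidability proofs in \cite{Bha22} adapt one of Boja\'nczyk et al.\ \cite{BDMSS11}. Bhaskar and Praveen \cite{BP23} obtain a decidable logic with a different kind of remote access, in which regular expressions control which past positions are read.

The decidable part of cases (b) and (c) is closest to work on nets with ordered data \cite{LNORW08} and on alternating one-register automata over ordered data \cite{FHL16}. As there, the tool is Higman's lemma. Our monadic sets are a relational version of Petkov\v sek's letter graphs \cite{Pet02}. The use of faulty machines for lower bounds on infinite words follows Ouaknine and Worrell \cite{OW06} and Demri and Lazi\'c \cite{DL09}. The model for classifying all order-definable languages at once is the dichotomy of Bodirsky and K\'ara for constraint satisfaction \cite{BK10}, though our criteria and proofs are different. We know of no earlier classification of this kind for remote constraints.

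\medskip
\noindent\textbf{Outline}: Chapter 2 defines the logics and the two properties, and shows that the properties are decidable. Chapter 3 proves the upper bounds. Chapter 4 proves the lower bounds and assembles the classification. Along the way it settles the question, left open in \cite{Bha22}, of whether the logic LRC$^\top$ stays undecidable without past repetition. The Conclusion lists what remains open.

\chapter{Preliminaries}

The \emph{order type} of a tuple records all comparisons between its entries. We use two standard facts about $(\Q,<)$: it has effective quantifier elimination, and every increasing map between finite subsets extends to an automorphism. Intervals are intervals of $\Q$. Every non-empty open interval is isomorphic to $\Q$. We write $u\sqsubseteq v$ if the word $u$ is a scattered subword of $v$.

The class $\HA$ consists of the problems solvable in time $F_{\omega^\omega}(f(n))$, where $F_{\omega^\omega}$ is the fast-growing function of level $\omega^\omega$ and $f$ is multiply recursive. The class is unchanged by an elementary overhead in the running time \cite{Sch16}.

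\section{Constraint LTL with Remote Relations}

A \emph{remote relation} is a quantifier-free formula $R(\bar x,\bar y)$ in the order $<$ and equality $\approx$. Throughout, $n\geq1$ is the length of $\bar x$ and $m\geq1$ is the length of $\bar y$. Let $\Gamma$ and $\Delta$ be finite sets of remote relations. The logic CLTL$[\Gamma,\Delta]$ has the grammar
\begin{align*}
\phi::={}& \X^i x\approx\X^j y \mid \X^i x<\X^j y \mid R(\bar x,\XF\bar y)\mid R'(\bar x,\XF^{-1}\bar y)\\
&\mid \phi\wedge\phi\mid\neg\phi\mid\X\phi\mid\phi\,\mathbf U\,\phi\mid\X^{-1}\phi\mid\phi\,\mathbf S\,\phi ,
\end{align*}
where $R\in\Gamma$, $R'\in\Delta$, $\bar x$ and $\bar y$ are tuples of variables, and exponents are in unary.

A \emph{model} over an infinite linear order $D$ is a non-empty finite or infinite sequence $\sigma$ of valuations of the variables in $D$. We write $\bar x_i$ for the value of $\bar x$ at position $i$. Local constraints and temporal operators have their usual meaning. A local constraint or a formula $\X\phi$ is false if it refers to a position beyond the end of the model. For the remote constraints:
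\begin{itemize}
\item $\sigma,i\models R(\bar x,\XF\bar y)$ iff $R(\bar x_i,\bar y_j)$ holds for some position $j>i$;
\item $\sigma,i\models R(\bar x,\XF^{-1}\bar y)$ iff $R(\bar x_i,\bar y_j)$ holds for some position $j<i$.
\end{itemize}
We use propositions freely, since an equality between two fresh variables serves as one.

\begin{problem}
Fix $\Gamma$ and $\Delta$. The problem $\Sat(\Gamma,\Delta)$ asks whether a given formula of \textnormal{CLTL}$[\Gamma,\Delta]$ holds at position $0$ of some infinite model over $\Q$. The problem $\FinSat(\Gamma,\Delta)$ asks the same for finite models.
\end{problem}

Truth depends only on how the values in a model are ordered. Hence $\FinSat$ is the same problem over every infinite linear order. Every countable linear order embeds in $\Q$, so $\Sat$ is the same problem over every order containing a copy of $\Q$. This includes all dense, open domains.

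It is convenient to restrict the positions at which a remote constraint looks. The constraint $R(\bar x,\langle\psi?\rangle\bar y)$ is read like $R(\bar x,\XF\bar y)$, with the added requirement that $\psi$ holds at $j$. The past version is analogous. As in \cite{DFP16}, such \emph{tests} cost nothing.

\begin{lemma}\label{lem:tests}
Tests can be eliminated in polynomial time, preserving satisfiability on finite and on infinite models, and without changing $\Gamma$ or $\Delta$.
\end{lemma}
\begin{proof}
By naming subformulas we may assume that $\psi$ is a proposition. Take fresh variables $\bar y'$. Require that $\bar y'$ equals $\bar y$ wherever $\psi$ holds. Require also that $\bar y'$ changes between $i$ and $i+1$ only if $\psi$ holds at $i$ and again later. Every model can be expanded in this way. If $\psi$ holds somewhere after $i$, the values of $\bar y'$ after $i$ are exactly the values of $\bar y$ at the $\psi$-positions after $i$. So the constraint is equivalent to $\XF\psi\wedge R(\bar x,\XF\bar y')$. The past case is symmetric.
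\end{proof}

\section{Helly Relations and Monadic Relations}

For $B\subseteq\Q^m$ and $A\subseteq\Q^n$ put
\[
R[B]=\{a\in\Q^n\mid \exists b\in B\ R(a,b)\},\qquad R^{-1}[A]=\{b\in\Q^m\mid\exists a\in A\ R(a,b)\}.
\]
The relation $R$ is \emph{Helly} if there is a $k$ such that every finite $B$ has a subset $B'$ with $|B'|\leq k$ and $R[B']=R[B]$. A \emph{matching} is a family of pairs $(a_i,b_i)$ such that $R(a_i,b_j)$ holds iff $i=j$.

\begin{lemma}\label{lem:matching}
$R$ is Helly iff the sizes of its matchings are bounded. In particular, $R$ is Helly iff $R^{-1}$ is.
\end{lemma}
\begin{proof}
No member can be removed from $B$ without changing $R[B]$ exactly when $B$ is the set of second components of a matching. The notion of matching is symmetric.
\end{proof}

A set $U\subseteq\Q^n$ is \emph{$k$-monadic on} $X\subseteq\Q$ if $X$ can be coloured with $k$ colours so that membership in $U$ of a tuple from $X^n$ depends only on its order type and on the colour of each coordinate. We omit ``on $X$'' when $X=\Q$. The relation $R$ is \emph{monadic} if there is a $k$ such that $R[B]$ is $k$-monadic for every finite $B$. By taking the product colouring, a union of two sets that are $k$-monadic on $X$ is $k^2$-monadic on $X$.

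The entries of the tuples in $B$ cut $\Q$ into \emph{cells}, namely the entries themselves and the maximal intervals containing no entry. Membership in $R[B]$ depends only on the order type of a tuple and the cells of its entries. It follows that every Helly relation is monadic.

A \emph{context} for a closed interval $I$ is an $n$-tuple $a$ in which each entry is either a point outside $I$ or a hole. We write $a[p]$ for the result of filling all holes with $p$. Two distinct points $p,q$ are \emph{separated} by $U$ if the closed interval between them has a context $a$ such that exactly one of $a[p]$ and $a[q]$ is in $U$. We then call that interval \emph{sensitive} for $U$.

\begin{lemma}\label{lem:sep}
\begin{enumerate}[(i)]
\item An interval that is sensitive for $R[B]$ contains an entry of some tuple in $B$.
\item $U$ is $k$-monadic iff there are no $k+1$ points that are pairwise separated by $U$.
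\item If $U$ is not $k$-monadic, then it is not $k$-monadic on some finite set.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Otherwise $(a[p],b)$ and $(a[q],b)$ have the same order type for each $b\in B$.

(ii) and (iii). Separated points must get different colours in any colouring of a set that contains them and the entries of their context. So $k+1$ pairwise separated points give a finite set on which $U$ is not $k$-monadic.

Suppose there are no such points. Write $p\lhd q$ if $p<q$ and the two are not separated. If $p<q<r$, a context for $[p,r]$ is a context for $[p,q]$ and for $[q,r]$. Hence $\lhd$ is a strict partial order, and its antichains have at most $k$ elements. By Dilworth's theorem \cite{Dil50}, which holds for infinite orders of finite width, $\Q$ splits into $k$ chains. Use these as colours.

Take two tuples with the same order type and colours. Let their distinct values be $p_1<\dots<p_s$ and $p'_1<\dots<p'_s$, and put $r_i=\min(p_i,p'_i)$. In the first tuple replace $p_1$ by $r_1$, then $p_2$ by $r_2$, and so on. At step $i$ no other value lies in $[r_i,p_i]$, and the two endpoints have the same colour. So membership in $U$ never changes. The second tuple is transformed in the same way into the same result.
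\end{proof}

\noindent\textbf{Examples.} For $x<y$ and for lexicographic comparison, the sets $R[\{b\}]$ form a chain, so these relations are Helly. A disjunction of Helly relations is Helly. Every relation with $n=1$ is monadic. This covers $x\approx y$ and $y_1<x<y_2$, which have infinite matchings and so are not Helly.

The relation $x_1<y<x_2$ is not monadic. For $B=\{1,\dots,N\}$, the context $(i+\frac14,\text{hole})$ separates $i+\frac12$ from $j+\frac12$ whenever $1\leq i<j\leq N$. Nor is $x_1<y_1\wedge x_2<y_2$ monadic. For $B=\{(i,-i)\mid 1\leq i\leq N\}$, the context $(\text{hole},-i-\frac12)$ separates $i-\frac12$ from $j-\frac12$.

\section{Layouts}

A \emph{layout} consists of finitely many \emph{tracks}, an automorphism $\tau$ of $(\Q,<)$ called the \emph{shift}, and a tuple $e_0$, subject to the following conditions.
\begin{itemize}
\item The tracks are non-empty bounded intervals with irrational endpoints, and their closures in $\mathbb R$ are disjoint.
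\item The shift fixes every point outside the tracks. For $p$ in a track, the sequence $(\tau^i(p))_{i\in\Z}$ is strictly monotone and tends to the two ends of that track.
\item The tuple $e_0$ has an entry in every track.
\end{itemize}
We put $e_i=\tau^i(e_0)$ for $i\in\Z$. Entries outside the tracks are called \emph{constants}. Each track has a direction, which may be increasing or decreasing. We use the words \emph{before} and \emph{after} for this direction, so that $p$ is always before $\tau(p)$. To be after an interval means to be after all its points.

\emph{Block $i$} of a track is the smallest closed interval containing the entries of $e_i$ in that track. The layout is \emph{simple} if block $0$ is before block $1$ in every track. If we keep only some coordinates of a simple layout and discard the tracks left without entries, we again have a simple layout.

The next lemma is the usual extraction of an indiscernible sequence, made explicit for $(\Q,<)$.

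\begin{lemma}\label{lem:ramsey}
Let $\theta(e,e',e'')$ be a quantifier-free condition on three tuples of a fixed length. Suppose there are arbitrarily long finite sequences with $\theta(e_i,e_j,e_k)$ for all $i<j<k$. Then some simple layout has this property. It is decidable from $\theta$ whether such a layout exists.
\end{lemma}
\begin{proof}
By Ramsey's theorem and compactness there is a sequence $(e_i)_{i\in\Z}$ satisfying $\theta$ in which all pairs $(e_i,e_j)$ with $i<j$ have the same order type. Each coordinate is then constant or strictly monotone.

Let $s$ be a non-constant coordinate and $s'$ another coordinate. The comparison of $e_i(s)$ with $e_j(s')$ has one outcome for all $i<j$ and one for all $i>j$. Neither outcome is equality, as $s$ is not constant. If the outcomes agree, all values of $s$ lie on one side of all values of $s'$. If they differ, the two coordinates move in the same direction, and in this direction $e_i(s)$ and $e_i(s')$ both precede $e_{i+1}(s)$ and $e_{i+1}(s')$.

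So the convex hulls of the non-constant coordinates are equal or disjoint and contain no constant. The entries in each hull are ordered like $\Z$. Move all entries by an increasing map so that each hull becomes a track. Let $\tau$ map $e_i$ to $e_{i+1}$, be affine between consecutive entries of a track, and be the identity outside the tracks. This is a simple layout.

The order types in a simple layout are determined by the order type of $e_0$, the grouping of its entries into tracks and constants, and the directions. There are finitely many possibilities, and each can be checked against $\theta$.
\end{proof}

\begin{lemma}\label{lem:wild}
$R$ is not monadic iff there is a simple layout $e_i=(a_i,p_i,b_i)$ of the following kind. The points $p_i$ are distinct. The $a_i$ have their holes in the same coordinates, and $a_i$ is a context for the interval between $p_i$ and $p_j$ whenever $i<j$. Finally, one of the following holds for all $i<j$ and all $k$:
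\begin{enumerate}[(W1)]
\item $R(a_i[p_i],b_i)$ and $\neg R(a_i[p_j],b_k)$;
\item $\neg R(a_i[p_i],b_k)$ and $R(a_i[p_j],b_i)$;
\item $\neg R(a_i[p_i],b_k)$ and $R(a_i[p_j],b_j)$.
\end{enumerate}
For such a layout, $R[\{b_i\mid i\in\Z\}]$ is not $k$-monadic for any $k$.
\end{lemma}
\begin{proof}
In such a layout, $p_1,\dots,p_N$ are pairwise separated both by $R[\{b_1,\dots,b_N\}]$ and by $R[\{b_i\mid i\in\Z\}]$. This proves one direction and the last sentence.

Suppose $R$ is not monadic. By Lemma~\ref{lem:sep} there are sets $U=R[B]$ with arbitrarily many pairwise separated points $p_1<p_2<\cdots$. Let $a_{ij}$ be a context separating $p_i$ from $p_j$. For $i<l<j$, exactly one of $a_{ij}[p_i]$ and $a_{ij}[p_j]$ differs from $a_{ij}[p_l]$ in its membership in $U$. Colour the triple by which one it is and by whether $a_{ij}[p_l]\in U$, and pass to a homogeneous subsequence.

If the one that differs is $a_{ij}[p_i]$, fix $j$ to be the last index and put $a_i=a_{ij}$. Otherwise do the same after reversing the numbering. Discard the last two indices, and thin out so that the holes are in the same coordinates. We get arbitrarily long sequences $(a_i,p_i)$ that meet the requirement on contexts and satisfy one of
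\[
\text{(A)}\ \ a_i[p_i]\in U,\ a_i[p_j]\notin U\qquad\text{or}\qquad \text{(B)}\ \ a_i[p_i]\notin U,\ a_i[p_j]\in U
\]
for all $i<j$. In case (A), choose $b_i\in B$ with $R(a_i[p_i],b_i)$. Then (W1) holds.

In case (B), choose $b_{ij}\in B$ with $R(a_i[p_j],b_{ij})$. By Ramsey's theorem we may assume that, for $i<j$ and $k<l$, the truth of $R(a_i[p_j],b_{kl})$ depends only on the order type of $(i,j,k,l)$.
\begin{itemize}
\item Suppose it is true for an order type with $l<j$. Choose $-2\leq\alpha<\beta\leq2$ so that $(0,\alpha,\beta)$ is ordered like $(i,k,l)$. Then the sequence $(a_{5t},p_{5t},b_{5t+\alpha,5t+\beta})_t$ satisfies (W2).
\item Suppose it is true for an order type with $k>i$. Choose $\alpha,\beta$ so that $(0,\alpha,\beta)$ is ordered like $(j,k,l)$. Then the same sequence satisfies (W3).
\item Otherwise it is true only when $k\leq i$ and $j\leq l$. Then the sequence $(a_{2t},p_{2t+1},b_{2t,2t+1})_t$ satisfies (W1).
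\end{itemize}
One of (W1)--(W3), with one placement of holes, occurs for arbitrarily long sequences. Lemma~\ref{lem:ramsey} finishes the proof.
\end{proof}

By Lemmas~\ref{lem:matching} and~\ref{lem:ramsey}, $R$ is not Helly iff some simple layout $(a_i,b_i)$ is a matching. This condition and those of Lemma~\ref{lem:wild} involve at most three indices at a time. So Lemma~\ref{lem:ramsey} gives the following.

\begin{theorem}\label{thm:meta}
It is decidable whether a remote relation is Helly, and whether it is monadic.
\end{theorem}

\chapter{Decidability and Upper Bounds}

\section{Introduction}

For any $\Gamma$ and $\Delta$, finite models over $\Q$ can be enumerated and checked, so $\FinSat(\Gamma,\Delta)$ is in $\Sigma^0_1$. Truth in an infinite model over $\Q$ is arithmetical in the model, so $\Sat(\Gamma,\Delta)$ is in $\Sigma^1_1$. We now improve these bounds in cases (a)--(c). We first remove the Helly constraints. Then we treat monadic constraints that all look in one direction.

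\section{Eliminating Helly constraints}

\begin{lemma}\label{lem:helly}
Remote constraints with Helly relations can be eliminated in polynomial time, without introducing other remote constraints. The elimination preserves satisfiability over every infinite linear order, and is available both for finite and for infinite models.
\end{lemma}
\begin{proof}
We work over $\Q$ first. Let $k$ be a Helly bound for $R$ and $R^{-1}$. A \emph{summary} is a list of $k$ tuples of fresh variables, each with a proposition saying whether it is in use. At position $i$, a summary $S$ denotes a set $S_i$ of at most $k$ tuples. A condition such as $R[S_{i+1}]=R[S_i\cup\{\bar y_i\}]$ is first-order over $(\Q,<)$. By quantifier elimination it is a Boolean combination of local constraints, whose size depends only on $R$.

Replace the remote constraint by a fresh proposition $\pi$. For $R(\bar x,\XF^{-1}\bar y)$, require that $S_0=\emptyset$, that $R[S_{i+1}]=R[S_i\cup\{\bar y_i\}]$, and that $\pi$ holds at $i$ iff $\bar x_i\in R[S_i]$. Suitable summaries exist by the Helly property, and they force $\pi$ to be correct. Future constraints on finite models are symmetric.

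For $R(\bar x,\XF\bar y)$ on infinite models, use summaries $A,S,S'$ and a proposition marking \emph{cuts}. The cuts play the role of the breakpoints in \cite{MH84}. Require the following for all $i$.
\begin{enumerate}[(P1)]
\item $A_0=\emptyset$ and $\bar y_i\notin R^{-1}[A_i]$. The set $R^{-1}[A_{i+1}]$ equals $R^{-1}[A_i]$ if $\pi$ holds at $i$, and equals $R^{-1}[A_i\cup\{\bar x_i\}]$ otherwise.
\item If $i+1$ is not a cut, then $R[S_i]=R[S_{i+1}\cup\{\bar y_{i+1}\}]$ and $R[S'_i]=R[S'_{i+1}\cup\{\bar y_{i+1}\}]$.
\item If $i+1$ is a cut, then $R[S_i]=R[\{\bar y_{i+1}\}]$ and $R[S'_i]=R[S_{i+1}\cup\{\bar y_{i+1}\}]$.
\item There are infinitely many cuts, and $\bar x_i\in R[S'_i]$ if $\pi$ holds at $i$.
\end{enumerate}
By (P1), the constraint is false wherever $\pi$ is false. By (P2) and (P3), $R[S_i]$ is generated by the $\bar y_j$ with $j>i$ up to the first cut after $i$, and $R[S'_i]$ by those up to the second cut. So by (P4), the constraint is true wherever $\pi$ is true.

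Conversely, suppose $\pi$ is correct. Choose each cut so late that every true occurrence of the constraint before the previous cut has a witness by then. The Helly property supplies the summaries.

The fresh variables need only take values that already occur in the model, and two further values to code propositions. A model over an infinite order $D$, together with two such values, embeds in $\Q$. So the reduction is also correct over $D$.
\end{proof}

Without remote constraints we have constraint LTL with past operators, which is PSPACE-complete over $\Q$, $\Z$ and $\N$ \cite{DD07}. Finite models reduce to infinite ones by marking the last position. PSPACE-hardness holds already for propositional LTL, on both kinds of model. Hence:

\begin{theorem}\label{thm:pspace}
If all relations in $\Gamma\cup\Delta$ are Helly, then $\FinSat(\Gamma,\Delta)$ and $\Sat(\Gamma,\Delta)$ are PSPACE-complete. The same holds for models over $\Z$ and over $\N$.
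\end{theorem}

\section{Automata-based bounds for monadic constraints}

Let $\phi$ be a formula whose remote constraints are monadic and all look in the same direction. Let the $\ell$-th of them, for $1\leq\ell\leq L$, have relation $R_\ell$ and variables $\bar x^\ell,\bar y^\ell$. With auxiliary variables we may assume that local constraints refer only to the current and the next position.

Treating all constraints as propositions, the tableau construction \cite{VW86} gives an automaton with exponentially many states. Each transition carries a quantifier-free condition on two consecutive valuations. Each state makes a \emph{claim}, positive or negative, about the truth of each remote constraint. A \emph{configuration} is a state together with a valuation, and a \emph{path} is a sequence of configurations that follows the transitions. The models of $\phi$ are given by the accepting paths whose claims are all correct. An accepting path begins in an initial state. It ends in a final state in the finite case, and visits B\"uchi states infinitely often in the infinite case.

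A \emph{snapshot} is the order $(\Q,<)$ together with a configuration and a list of sets of the form $R_\ell[B]$ with $B$ finite. In each argument below, the list has a fixed shape and at most $2L$ members. A \emph{finite snapshot} is the restriction $\Sn|X$ of a snapshot $\Sn$ to a finite set $X$ containing the values of the configuration. An \emph{embedding} between two of these with the same state is an increasing map that takes valuation to valuation and preserves each listed set and its complement.

\begin{lemma}\label{lem:code}
Snapshots and finite snapshots can be coded by finite words over an alphabet of exponential size, so that $\sqsubseteq$ between the codes of two objects of the same kind implies that the first embeds in the second. The code of $\Sn|X$ has length $|X|$.
\end{lemma}
\begin{proof}
Fix $k$ such that all the listed sets are $k$-monadic. Each listed set is then given by a colouring and a \emph{table} saying which combinations of order type and colours belong to it. To code $\Sn|X$, list the points of $X$ in increasing order. For each point write down its colours, the variables that have it as value, the state, and the tables. A subword relation between two codes is then an embedding.

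For a full snapshot, cut $\Q$ into finitely many cells at the values of the configuration and the entries of all the sets $B$. In each open cell choose a combination of colours that occurs there infinitely often, and give it to the whole cell. The tables remain correct. Indeed, any tuple can be moved by an automorphism that preserves each cell to a tuple whose points already had the chosen colours. Now write one letter per cell, recording also whether the cell is a point or an open interval. As all open cells are isomorphic, a subword relation again gives an embedding.
\end{proof}

By Higman's lemma \cite{Hig52}, embeddability is therefore a well-quasi-order on each kind of snapshot.

Suppose for now that the constraints look to the past. For a path $\alpha$, let $\Sn_i(\alpha)$ consist of its $i$-th configuration and the sets $R_\ell[\{\bar y^\ell_j\mid j<i\}]$. The claims at $i$ are correct iff they agree with these sets on the tuples $\bar x^\ell_i$.

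\begin{lemma}\label{lem:splice}
Let $\alpha$ be a finite path with correct claims, let $i,j$ be positions, and let $X$ contain all values of $\alpha$ from position $j$ onwards. Here $X$ is finite or is $\Q$. Suppose $f$ embeds $\Sn_j(\alpha)|X$ in $\Sn_i(\alpha)$. Let $\alpha'$ consist of the part of $\alpha$ before position $i$, followed by the $f$-image of the part from $j$ onwards. Then $\alpha'$ is a path with correct claims, and $f$ embeds $\Sn_{j+t}(\alpha)|X$ in $\Sn_{i+t}(\alpha')$ for every position $j+t\geq j$.
\end{lemma}
\begin{proof}
The map $f$ takes configuration $j$ to configuration $i$ and preserves order types, so $\alpha'$ is a path. One step of $\alpha$ adds some $R_\ell[\{b\}]$ to the $\ell$-th set, and the corresponding step of $\alpha'$ adds $R_\ell[\{f(b)\}]$. Since $R_\ell(a,b)$ holds iff $R_\ell(f(a),f(b))$ does, the last assertion follows by induction on $t$. It implies that the claims are correct.
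\end{proof}

\begin{lemma}\label{lem:fin}
If all relations in $\Gamma$ are monadic, then $\FinSat(\emptyset,\Gamma)$ and $\FinSat(\Gamma,\emptyset)$ are in $\HA$.
\end{lemma}
\begin{proof}
Finite models and formulas can be mirrored, so it is enough to treat past constraints. Take a shortest accepting path $\alpha$ with correct claims, with positions $0,\dots,N$. Let $X_j$ be the set of its values from position $j$ onwards, and let $w_t$ code $\Sn_{N-t}(\alpha)|X_{N-t}$. If there are $v$ variables, then $|w_t|\leq v(t+1)$. If $w_s\sqsubseteq w_t$ for some $s<t$, Lemma~\ref{lem:splice} gives a shorter accepting path. So this never happens.

By the length function theorem for Higman's lemma \cite{SS11,Sch16}, such a sequence over $p$ letters has length at most $F_{\omega^\omega}(f(p+v))$, for a fixed multiply recursive $f$. It remains to search through all order types of models up to that length.
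\end{proof}

\begin{lemma}\label{lem:past}
If all relations in $\Delta$ are monadic, then $\Sat(\emptyset,\Delta)$ is in $\Sigma^0_1$.
\end{lemma}
\begin{proof}
A \emph{certificate} consists of a finite path $\alpha$ from an initial state with correct claims and last position $j$, a position $i<j$ with a B\"uchi state, and codes $w\sqsubseteq w'$ of $\Sn_i(\alpha)$ and $\Sn_j(\alpha)$. Certificates can be checked, because correctness of a code is a first-order statement about $(\Q,<)$ with rational parameters.

An infinite accepting path with correct claims yields a certificate by Higman's lemma. Conversely, a certificate gives an embedding $f$ of $\Sn_i(\alpha)$ in $\Sn_j(\alpha)$. By Lemma~\ref{lem:splice}, with the roles of $i$ and $j$ exchanged, we can extend $\alpha$ by the $f$-image of its segment from $i$ to $j$. Moreover, $f$ embeds the snapshot at $j$ in the snapshot at the new last position. Repeating this gives an infinite accepting path with correct claims.
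\end{proof}

\begin{lemma}\label{lem:future}
If all relations in $\Gamma$ are monadic, then $\Sat(\Gamma,\emptyset)$ is in $\Pi^0_1$.
\end{lemma}
\begin{proof}
The constraints now look to the future. A \emph{staged path} with $N$ stages is a finite path with marked positions $0=t_0<\dots<t_N$, where $t_N$ is last, such that:
\begin{itemize}
\item the states at $t_1,\dots,t_N$ are B\"uchi states;
\item no negative claim is contradicted by a later position of the path;
\item for $s<N$, every positive claim made before $t_s$ has a witness no later than $t_{s+1}$.
\end{itemize}
For given $N$, the existence of such a path from an initial state can be stated by a formula on finite models, using propositions for states and stages. So it is decidable by Lemmas~\ref{lem:tests} and~\ref{lem:fin}. We show that $\phi$ is satisfiable iff such a path exists for every $N$. Necessity is clear.

For a staged path $\beta$ with at least one stage, let $\Sn(\beta)$ consist of its first configuration and the sets
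\[
R_\ell[\{\bar y^\ell_j\mid 0<j\leq t_1\}]\qquad\text{and}\qquad R_\ell[\{\bar y^\ell_j\mid j>0\}].
\]
Let $\alpha$ be a staged path that ends in the first configuration of $\beta$, and let $X$ be its set of values. Glue the two paths at that configuration. The result $\alpha\beta$ is staged iff two conditions hold for the claims of $\alpha$ before its last position. The tuples of positive claims with no witness in $\alpha$ must lie in the sets on the left. The tuples of negative claims must lie outside the sets on the right. Both conditions depend on $\beta$ only through $\Sn(\beta)|X$.

For $N\geq1$, let $\mathcal K_N$ be the class of finite snapshots that embed in $\Sn(\beta)$ for some $\beta$ with at least $N$ stages. These classes are downward closed and decreasing. In a well-quasi-order such a chain stabilises, so $\mathcal K_{M}=\mathcal K_{M+1}$ for some $M$. Call a staged path $\alpha$ \emph{good} if $\alpha\beta$ is staged for some $\beta$ with at least $M$ stages.

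Let $\alpha$ be good, with $\beta$ and $X$ as above. Then $\Sn(\beta)|X$ embeds in $\Sn(\beta')$ for some $\beta'$ with at least $M+1$ stages. After applying an automorphism of $\Q$ to $\beta'$, the embedding is the identity on $X$. So $\alpha\beta'$ is staged, and $\alpha$ followed by the first stage of $\beta'$ is good.

If there is a path with $M$ stages from an initial state, its first configuration alone is good. Extending it by one stage at a time gives an infinite accepting path with correct claims.
\end{proof}

Combining these three lemmas with Lemma~\ref{lem:helly}, we obtain:

\begin{theorem}\label{thm:upper}
Let all relations in $\Gamma\cup\Delta$ be monadic. If those in $\Delta$ are Helly, then $\FinSat(\Gamma,\Delta)$ is in $\HA$ and $\Sat(\Gamma,\Delta)$ is in $\Pi^0_1$. If those in $\Gamma$ are Helly, then $\FinSat(\Gamma,\Delta)$ is in $\HA$ and $\Sat(\Gamma,\Delta)$ is in $\Sigma^0_1$.
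\end{theorem}

\chapter{Undecidability and Lower Bounds}

\section{Introduction}

All our reductions start from one kind of machine. A \emph{round system} is a finite transducer in which each transition either reads one letter or writes one letter. A \emph{round} is a successful computation, reading a non-empty word $u$ and writing a non-empty word $v$. The first state of a round determines whether the round is \emph{initial} and whether it is \emph{accepting}.

A \emph{run} is a sequence of rounds, with words $(u_0,v_0),(u_1,v_1),\dots$, whose first round is initial. It is \emph{exact} if always $v_r=u_{r+1}$, \emph{gainy} if always $v_r\sqsubseteq u_{r+1}$, and \emph{lossy} if always $u_{r+1}\sqsubseteq v_r$. A finite run is accepting if its last round is. An infinite run is accepting if infinitely many of its rounds are.

\begin{lemma}\label{lem:rounds}
The existence of a finite accepting run is $\Sigma^0_1$-hard for exact runs, and $\HA$-hard for gainy and for lossy runs. The existence of an infinite accepting run is $\Sigma^1_1$-hard for exact runs, $\Pi^0_1$-hard for gainy runs and $\Sigma^0_1$-hard for lossy runs.
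\end{lemma}
\begin{proof}
Write a configuration of a counter or channel machine as its control state followed by the contents of its counters (in unary) or channels, with separators. A round checks that $u$ and $v$ are well formed and that $v$ follows from $u$ by one error-free step. Between well-formed words, $\sqsubseteq$ means equal control states and componentwise smaller contents. The claims then restate the following results.

Minsky machines have a $\Sigma^0_1$-hard reachability problem and a $\Sigma^1_1$-hard B\"uchi problem. With incrementing errors the B\"uchi problem is $\Pi^0_1$-hard \cite[Theorem 2.9]{DL09}. With lossy errors it is $\Sigma^0_1$-hard \cite{May03,Sch10}. Control-state reachability for lossy channel machines is $\HA$-hard \cite{CS08,Sch16}.

For finite gainy runs, exchange reading with writing and initial with accepting. A lossy run, with its rounds in reverse order, becomes a gainy run, and conversely.
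\end{proof}

Inserting a new letter after every letter preserves and reflects $\sqsubseteq$. So we assume that adjacent letters are different in every word read or written.

Fix a large constant $H$, which will depend only on the remote relations. A propositional LTL formula can say that a model spells out an accepting run, one transition per position, with $H$ \emph{idle} positions at each end of each round. It remains to enforce the relation between $v_r$ and $u_{r+1}$.

Two consecutive rounds $r$ and $r+1$ form a \emph{link}. When we use a future constraint, the positions that write $v_r$ are the \emph{testing} positions of the link, and the positions that read $u_{r+1}$ are its \emph{storing} positions. When we use a past constraint, the roles are exchanged. In both cases, a constraint evaluated at a testing position sees the whole round that contains the storing positions. We speak of the \emph{tested word} and the \emph{stored word} of the link. The next three sections apply to either direction, and $\langle\psi?\rangle$ denotes a test in the chosen direction.

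\section{Placing a layout in a model}

Fix a layout $(e_i)$, not necessarily simple. Choose $h\geq 1$ such that block $0$ is before block $h$ in every track, and assume $H\geq h$. The \emph{carriers} of a link are its storing positions together with the $2H$ idle positions of the same round. Take a tuple $\bar e$ of fresh variables. Number all carriers of the model $0,1,2,\dots$ in temporal order, and let $\hat e_i$ be the value of $\bar e$ at carrier $i$. We require the following properties.
\begin{enumerate}[(P1)]
\item Variables that never change hold a value for each constant and the endpoints of a closed interval for each track, called its \emph{zone}. Zones and constants are disjoint and ordered as in the layout. Each entry of $\hat e_i$ equals its constant or lies in the interior of its zone.
\item For $0\leq j-i<2h$, the tuple $(\hat e_i,\hat e_j)$ has the order type of $(e_i,e_j)$.
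\item Throughout both rounds of a link, further variables hold the values of $\bar e$ at the first and last carrier of the link, and at its first and last storing position.
\end{enumerate}
Local constraints suffice for these. For (P2), auxiliary variables remember the last $2h$ carriers. For (P3), values are guessed, kept unchanged and checked. Every run has an expansion satisfying (P1)--(P3): take $\hat e_i=e_i$, with zones slightly larger than the tracks.

Zones inherit their directions from the tracks. Consider a link whose carriers are $s,\dots,t$. Its \emph{stretch} in a track is the open interval between blocks $s$ and $t$. Its stretch in a zone is defined in the same way from $\hat e_s$ and $\hat e_t$. A point of the layout is \emph{admissible} for the link if it lies in a stretch or outside all tracks. A point of the model is admissible if it lies in a stretch or outside all zones. By (P3), this is a local condition at the testing positions.

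\begin{lemma}\label{lem:transport}
Assume \textnormal{(P1)--(P3)} and fix a link.
\begin{enumerate}[(i)]
\item There is an increasing bijection $g$ from the admissible points of the layout to those of the model, taking stretches to stretches, such that $(z,e_i)$ and $(g(z),\hat e_i)$ have the same order type for every admissible tuple $z$ and every carrier $i$ of the model.
\item Let $\bar y$ be an $m$-tuple of variables from $\bar e$, and let $b_i$ be the corresponding part of $e_i$. At a testing position of the link where $\bar x$ has the value $g(z)$, the constraint $R(\bar x,\langle\mathrm{carrier}?\rangle\bar y)$ holds iff $z\in R[\{b_i\mid i\in\Z\}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In each zone, the entries of $\hat e_i$ are before those of $\hat e_j$ when $h\leq j-i<2h$. By transitivity this holds whenever $j-i\geq h$. So $e_i\mapsto\hat e_i$ is an order isomorphism on the entries of all carriers. Only finitely many entries are admissible. They cut the two admissible sets into corresponding lists of open intervals, and we extend the map by an isomorphism on each of these. An entry that is not admissible lies on the same side of its stretch in the layout and in the model.

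(ii) For $i\leq s$, the tuple $(z,e_i)$ has the order type of $(z,e_s)$. For $i\geq t$, it has the order type of $(z,e_t)$. The constraint sees all of the carriers $s,\dots,t$, so the claim follows from (i).
\end{proof}

Storing positions have numbers $i$ with $s+H\leq i\leq t-H$. Hence, for any fixed finite set $Z$ and large enough $H$, the set $\tau^i(Z)$ is admissible for every storing position $i$ of the link.

\section{Relations that are not Helly}

\begin{lemma}\label{lem:subword}
Suppose $R$ is not Helly. There is a formula of polynomial size, whose remote constraints use only $R$ in the chosen direction, such that a run can be expanded to a model of the formula iff on every link the tested word is a subword of the stored word.
\end{lemma}
\begin{proof}
Take a simple layout $(a_i,b_i)$ that is a matching, with shift $\tau$. Let $U=R[\{b_j\mid j\text{ even}\}]$. Then $a_0\in U$ and $a_1\notin U$. Turn $a_0$ into $a_1$ by replacing its distinct values in the tracks by their $\tau$-images, one at a time, going from last to first in each track. When $p$ is replaced, no other value lies between $p$ and $\tau(p)$, endpoints included. At some step the tuple leaves $U$. So there are a track $T$, a point $p\in T$ and a context $a$ for the interval between $p$ and $\tau(p)$, with $a[p]\in U$ and $a[\tau(p)]\notin U$. Choose an even $k$ with $R(a[p],b_k)$.

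Place in the model the simple layout with shift $\tau^2$ and tuples $e_i=(a_{k+2i},b_{k+2i})$. Let $\bar y$ be the variables of its second part. Put $a^i=\tau^{2i}(a)$, $p_i=\tau^{2i}(p)$ and $q_i=\tau^{2i+1}(p)$. Then
\begin{equation}\label{eq:detect}
R(a^i[p_i],b_{k+2i})\qquad\text{and}\qquad\neg R(a^i[q_i],b_{k+2j})\ \text{ for all }j.
\end{equation}
Let $\psi_c$ hold at the storing positions with letter $c$. To (P1)--(P3) add the following property.
\begin{enumerate}
\item[(P4)] At a testing position with letter $c$, fresh variables hold points $p'$ before $q'$ in the stretch of the zone of $T$, and a context $a'$ for the interval between them. The point $p'$ is after the point $q'$ of the previous testing position of the link, if there is one. Moreover,
\[
R(a'[p'],\langle\psi_c?\rangle\bar y)\ \wedge\ \neg R(a'[q'],\langle\psi_c?\rangle\bar y).
\]
\end{enumerate}
Suppose these properties hold. By Lemma~\ref{lem:sep}(i), the interval between $p'$ and $q'$ contains an entry of $\hat e_i$ for some storing position $i$ with letter $c$. The interval lies in the stretch, so $i$ belongs to the current link. Successive intervals advance and the layout is simple, so the numbers $i$ do not decrease. Adjacent letters differ, so they increase strictly. Thus the tested word is a subword of the stored word.

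Conversely, fix a subword embedding on each link. At a testing position matched with storing position $i$, use the $g$-images of $a^i,p_i,q_i$. These are defined when $H$ is large. They satisfy (P4) by \eqref{eq:detect} and Lemma~\ref{lem:transport}(i).
\end{proof}

When $R$ is equality, the idea needs no local order comparisons. This answers a question from the conclusion of \cite{Bha22}. The logic in that question is LRC$^\top$ without past repetition. It has future temporal operators and the constraints $x\approx\X^iy$, $x\approx\XF y$, $x<\XF y$ and $x>\XF y$.

\begin{corollary}\label{cor:lrc}
Over every infinite linear order, satisfiability on infinite models is undecidable for \textnormal{LRC}$^\top$ without past repetition.
\end{corollary}
\begin{proof}
The order contains an infinite strictly monotone sequence, and by symmetry we may assume that it increases. Take $H=1$. Make $x$ strictly increasing by $\mathbf G(\neg(x>\XF x)\wedge\neg(x\approx\X x))$, and do the same for $y$. By copying through auxiliary variables, require that the first and last values of $x$ in round $r$ equal the first and last values of $y$ in round $r+1$. At each position that writes $c$, require $x\approx\langle\psi_c?\rangle y$. The tests are removed by Lemma~\ref{lem:tests}, which uses only local equalities and future operators.

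These conditions force $v_r\sqsubseteq u_{r+1}$. Any gainy run can be expanded to satisfy them, by spacing the values of $y$ widely enough along the increasing sequence. Now apply Lemma~\ref{lem:rounds}.
\end{proof}

\section{Relations that are not monadic}

\subsection{Introduction}

Lemma~\ref{lem:subword} lets the testing positions skip stored letters. We now show that a relation $R$ that is not monadic can prevent this.

By Lemma~\ref{lem:wild} there is a simple layout $(b_i)$ of $m$-tuples such that $U=R[\{b_i\mid i\in\Z\}]$ is not $k$-monadic for any $k$. \emph{Fix one with the least number of tracks.} It has at least one track, since otherwise all the $b_i$ are equal. Its shift $\tau$ preserves $U$.

In this section, an \emph{existential formula} is an existential first-order formula in $<$, $\approx$, $U$ and a predicate for each track. Negated atoms are allowed. A \emph{copy} of a finite set $F\subseteq\Q$ is an increasing map $F\to\Q$ that preserves $U$, each track, and their complements. Being the image of a copy of $F$ is a quantifier-free condition on $|F|$ points. If $U$ is not $k$-monadic on $F$, then it is not $k$-monadic on the image of any copy.

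A \emph{$K$-periodic family} in a track is a sequence of intervals $J_i=\tau^{Ki}(J_0)$, where $J_0$ is a closed interval of the track with two distinct rational endpoints and $J_0$ is before $J_1$. A formula $\lambda(x,y)$ \emph{carries} a family $(J_i)$ in a track $T$ to a family $(G_i)$ in a track $T'$ if it implies $x\in T$ and $y\in T'$, and for every $i$:
\begin{enumerate}[(C1)]
\item $\lambda(x,y)$ holds when $x$ is the first point of $J_i$ and $y$ is the first point of $G_i$;
\item if $\lambda(x,y)$ holds and $x$ is not after $J_i$, then $y$ is not after $G_i$.
\end{enumerate}
Condition (C1) provides an intended move, and (C2) limits how far any other move can get ahead. We construct such formulas in two different ways, according to the number of tracks.

\subsection{Several tracks}

\begin{lemma}\label{lem:two}
Let $T$ and $T'$ be distinct tracks. For all large $K$, some existential formula carries a $K$-periodic family in $T$ to a $K$-periodic family in $T'$.
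\end{lemma}
\begin{proof}
To \emph{freeze} a track at $d\in\Z$ is to replace, in every $b_i$, the entries in that track by the corresponding entries of $b_d$. The result is a simple layout with fewer tracks. By minimality, the set it generates is $k$-monadic for some $k$. Shifting shows that $k$ can be chosen independently of $d$. Take a $k$ that works for both $T$ and $T'$.

\emph{Claim.} Let $X$ be a finite set that avoids block $d$ of every track. Suppose that $X\cap T$ is before block $d$ and $X\cap T'$ is after block $d$. Then $U$ is $k^2$-monadic on $X$.

To prove this, let $(b'_i)$ be obtained by freezing $T'$ at $d$. Define an increasing map $f$ on $X$ as follows. In each original track, move the points after block $d$ to just beyond the end of the track, passing no constant, no other track and no other point of $X$. Leave the remaining points fixed. Let $a\in X^n$.
\begin{itemize}
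\item For $i\leq d$, the tuple $(f(a),b'_i)$ has the order type of $(a,b_i)$. The moved points were already after block $i$, and all points of $X\cap T'$ are among them.
\item For $i\geq d$, the tuple $(f(a),b'_i)$ has the order type of $(a,b_d)$. In each track, the unmoved points are before the entries of $b'_i$ and the moved points are beyond them.
\end{itemize}
So $a\in R[\{b_i\mid i\leq d\}]$ iff $f(a)\in R[\{b'_i\mid i\in\Z\}]$. Hence $R[\{b_i\mid i\leq d\}]$ is $k$-monadic on $X$. Symmetrically, freezing $T$ and moving the points before block $d$ out of the start of their tracks shows that $R[\{b_i\mid i\geq d\}]$ is $k$-monadic on $X$. The union of these two sets is $U$, which proves the claim.

By Lemma~\ref{lem:sep}(iii), $U$ is not $k^2$-monadic on some finite set $F$. After shifting $F$, choose $C\geq|F|$ such that the points of $F$ in tracks all lie strictly between blocks $0$ and $C$. Let $\lambda(x,y)$ say that $x\in T$, that $y\in T'$, and that some copy of $F$ has no point of $T$ after $x$ and no point of $T'$ before $y$.

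If $x$ is after block $j+C$ and $y$ is before block $j$, then $\tau^j(F)$ witnesses $\lambda(x,y)$. If $x$ is before block $j$ and $y$ is after block $j+C$, then $\lambda(x,y)$ is false. For in that case a witnessing copy would avoid block $d$ in all tracks for some $d\in\{j,\dots,j+C\}$, contradicting the claim.

Now take $J_0$ strictly between blocks $C$ and $C+1$ of $T$. Let $G_0$ begin strictly between blocks $-1$ and $0$ of $T'$, and end strictly between blocks $2C+1$ and $2C+2$. For $K\geq2C+3$ these generate $K$-periodic families, and the previous paragraph gives (C1) and (C2).
\end{proof}

\subsection{One track}

\begin{lemma}\label{lem:one}
Suppose $T$ is the only track. For all large $K$, some existential formula carries a $K$-periodic family $(J_i)$ in $T$ to the family $(G_i)$, where $G_i$ runs from the last point of $J_i$ to the first point of $J_{i+1}$.
\end{lemma}
\begin{proof}
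Call two points $z<z'$ of $T$ \emph{far} if $[z,z']$ contains $2m+1$ disjoint intervals that are sensitive for $U$. By Lemma~\ref{lem:sep}(i), $[z,z']$ then meets three blocks. So a whole block lies strictly between $z$ and $z'$.

The entries of all the $b_i$ cut $\Q$ into cells, which form finitely many orbits under $\tau$, say $k$. Colour each point by the orbit of its cell. Let $X$ be a finite set whose points in $T$ are pairwise far, and let $a\in X^n$. Each block contains at most one value of $a$. If block $i$ contains one, the order type of $(a,b_i)$ is determined by which value it is, together with the order type and colours of $a$. The colours also tell which values lie in blocks. Every other block lies in one of the gaps into which the values of $a$ cut $T$, and then the order type of $(a,b_i)$ is determined in the same way by the gap. Every gap contains a block. So the set of order types of the tuples $(a,b_i)$ depends only on the order type and colours of $a$. Thus $U$ is $k$-monadic on $X$.

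Take a finite set $F_0$ on which $U$ is not $k$-monadic. Among its copies, choose one whose image $F_1$ has as many far pairs as possible. By the previous paragraph, $F_1\cap T$ contains a pair $z<z'$ that is not far. Let $F$ consist of $F_1$ together with the endpoints and contexts of sensitive intervals witnessing all far pairs of $F_1$. Any copy $f$ of $F$ keeps those pairs far. By maximality, \emph{$f(z)$ and $f(z')$ are not far for any copy $f$ of $F$.}

Let $\lambda(x,y)$ say that $x$ and $y$ both lie in $[f(z),f(z')]$ for some copy $f$ of $F$. Put $J_0=[z,z']$. The first points of $J_i$ and $G_i$ are the two endpoints of $J_i$, so the copy $\tau^{Ki}$ gives (C1).

There are arbitrarily many points that are pairwise separated by $U$. Each of the finitely many cells outside $T$ contains at most one of them. So $T$ contains a sensitive interval, and all its shifts are sensitive. For large $K$, each $G_i$ therefore contains $2m+1$ disjoint sensitive intervals. If $x$ is not after $J_i$ and $y$ is after $G_i$, then an interval containing $x$ and $y$ contains $G_i$. It cannot be $[f(z),f(z')]$, since these two points are not far. This is (C2).
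\end{proof}

\subsection{Comparing lengths}

\begin{lemma}\label{lem:length}
Suppose $R$ is not monadic. There is a formula, whose remote constraints use only $R$ in the chosen direction, with the following two properties. In each of its models, on every link, the tested word is at least as long as the stored word. Every run in which these lengths are equal on every link can be expanded to a model.
\end{lemma}
\begin{proof}
We first find, for some $K$, tracks $T,T'$ and the following objects:
\begin{itemize}
\item an existential formula $\lambda$ carrying a $K$-periodic family $(J_i)$ in $T$ to a $K$-periodic family $(G_i)$ in $T'$;
\item an existential formula $\lambda'$ carrying a $K$-periodic family $(J'_i)$ in $T'$ to a $K$-periodic family $(G'_i)$ in $T$;
\item an automorphism $\rho$ of $(\Q,<)$ that preserves each track, commutes with $\tau^K$, and satisfies $\rho(J'_i)=G_i$ and $\rho(G'_i)=J_{i+1}$.
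\end{itemize}
If there are several tracks, take $T\neq T'$ and use Lemma~\ref{lem:two} in both directions. The two requirements on $\rho$ then concern different tracks. If there is one track, take $T'=T$, $\lambda'=\lambda$, $J'_i=J_i$ and $G'_i=G_i$ from Lemma~\ref{lem:one}. Then $\rho$ must move each of the consecutive intervals $\dots,J_0,G_0,J_1,G_1,\dots$ onto the next. In either case, define $\rho$ on $T$ and $T'$ to be piecewise affine on one period, extend it by commutation with $\tau^K$, and let it be the identity elsewhere.

Put $U'=\rho(U)=R[\{\rho(b_i)\mid i\in\Z\}]$. Let $\lambda''$ be $\lambda'$ with $U'$ in place of $U$. Applying $\rho$ shows that $\lambda''$ carries $(G_i)$ to $(J_{i+1})$. So the formula
\[
\mathrm{Step}(x,x')=\exists y\,\bigl(\lambda(x,y)\wedge\lambda''(y,x')\bigr)
\]
carries $(J_i)$ to $(J_{i+1})$. It is existential in $U$ and $U'$. Let $l_i$ be the first point of $J_i$.

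Place in the model the layout with the same tracks, the shift $\tau^K$, and
\[
e_0=\bigl(b_1,\dots,b_K,\ \rho(b_1),\dots,\rho(b_K),\ l_0\bigr).
\]
This layout need not be simple. By Lemma~\ref{lem:transport}(ii), at a testing position each of $U$ and $U'$ is expressed on admissible tuples by a disjunction of $K$ remote constraints. To (P1)--(P3) add the following property.
\begin{enumerate}
\item[(P5)] At each testing position, a fresh variable holds an admissible point. At the first testing position of a link, this point is the last coordinate of $\bar e$ at the first storing position. At the last testing position, it is the last coordinate of $\bar e$ at the last storing position. The points at consecutive testing positions of the link satisfy Step.
\end{enumerate}
Here Step is evaluated at the later of the two testing positions. Its quantified points are held in fresh variables and must be admissible. Zones replace tracks, and the remote constraints replace $U$ and $U'$.

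Suppose these properties hold. Let a link have storing positions numbered $i+1,\dots,i+N$, and $N'$ testing positions. Pull the points of (P5) and their witnesses back by $g$. We get points $x_1,\dots,x_{N'}$ of the layout with $x_1=l_{i+1}$, $x_{N'}=l_{i+N}$ and $\mathrm{Step}(x_j,x_{j+1})$. By (C2) and induction, $x_j$ is not after $J_{i+j}$. In particular $l_{i+N}$ is not after $J_{i+N'}$, so $N'\geq N$.

Conversely, if $N'=N$, use the points $g(l_{i+1}),\dots,g(l_{i+N})$. By (C1), $\mathrm{Step}(l_0,l_1)$ holds. The $\tau^{Kj}$-images of its witnesses are witnesses for $\mathrm{Step}(l_j,l_{j+1})$. When $H$ is large they are admissible for every storing position $j$, and their $g$-images satisfy (P5).
\end{proof}

\section{The classification}

We now conjoin the formula describing accepting runs with the formulas just built. We use disjoint fresh variables, take a common large $H$, and remove the tests by Lemma~\ref{lem:tests}. The layouts and all constants depend only on the fixed relations, so the reductions take polynomial time.

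If some future relation is not Helly, Lemma~\ref{lem:subword} defines exactly the gainy runs. If some past relation is not Helly, it defines exactly the lossy runs. By Lemma~\ref{lem:rounds}, this gives the lower bounds in cases (b) and (c).

In case (d) there are two possibilities. If both $\Gamma$ and $\Delta$ contain a relation that is not Helly, we can require a run to be both gainy and lossy, and so exact. Otherwise some relation $R$ is not monadic, and hence not Helly. Apply Lemmas~\ref{lem:subword} and~\ref{lem:length} to $R$. The tested word is then a subword of the stored word and at least as long, so the two are equal. Every exact run can be expanded to a model of both formulas. In both possibilities, Lemma~\ref{lem:rounds} gives the lower bounds in case (d).

Case (a) is Theorem~\ref{thm:pspace}. The remaining upper bounds are in Theorem~\ref{thm:upper} and Section 3.1. Together with Theorem~\ref{thm:meta}, this proves our main result.

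\begin{theorem}\label{thm:main}
Let $\Gamma$ and $\Delta$ be fixed finite sets of order-definable remote relations, used for the future and for the past respectively. Over $(\Q,<)$, exactly one of the following holds.
\begin{enumerate}[(a)]
\item All relations in $\Gamma\cup\Delta$ are Helly. Then $\FinSat(\Gamma,\Delta)$ and $\Sat(\Gamma,\Delta)$ are PSPACE-complete.
\item All relations are monadic, those in $\Delta$ are Helly, and some relation in $\Gamma$ is not Helly. Then $\FinSat(\Gamma,\Delta)$ is $\HA$-complete and $\Sat(\Gamma,\Delta)$ is $\Pi^0_1$-complete.
\item All relations are monadic, those in $\Gamma$ are Helly, and some relation in $\Delta$ is not Helly. Then $\FinSat(\Gamma,\Delta)$ is $\HA$-complete and $\Sat(\Gamma,\Delta)$ is $\Sigma^0_1$-complete.
\item Some relation is not monadic, or both $\Gamma$ and $\Delta$ contain a relation that is not Helly. Then $\FinSat(\Gamma,\Delta)$ is $\Sigma^0_1$-complete and $\Sat(\Gamma,\Delta)$ is $\Sigma^1_1$-complete.
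\end{enumerate}
It is decidable from $\Gamma$ and $\Delta$ which case holds. The statements about finite models hold over every infinite linear order. Those about infinite models hold over every linear order that contains a copy of $\Q$. All of them remain true if remote constraints may carry tests.
\end{theorem}

\chapter*{Conclusion}
\addcontentsline{toc}{chapter}{Conclusion}

We have classified the extensions of constraint LTL over dense orders by order-definable remote constraints. On infinite models, decidability survives only for Helly relations, and these can be compiled into local constraints with extra variables. So once the same variables are subject to local order comparisons, any other remote relation causes undecidability, in either direction of time. On finite models there is one further decidable level, given by monadic relations that look in a single direction.

Two questions remain. The first concerns infinite models over $\N$ and $\Z$. Helly relations are still in PSPACE there by Theorem~\ref{thm:pspace}. Our general lower bounds, however, place infinitely many values in a bounded interval, and so they do not settle cases (b) and (c) for these domains. The second concerns the local constraints. We have always allowed both $<$ and $\approx$ locally. With local equality alone, repetition is decidable on infinite models \cite{DDG12}, so the boundary must lie elsewhere. Corollary~\ref{cor:lrc} gives one point on its undecidable side.

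\end{document}
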